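# Overfitting without Misspecification: Profile, Empirical and Full Bayes Part Ways in Noisy Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the three ways of removing the noise level from a Bayesian label-noise model: estimating it (empirical Bayes, which is also a PAC-Bayes rule), maximizing over it (the profile posterior), and integrating over it (full Bayes). Zhu, Ohannessian and Srebro showed that these rules overfit when the model is wrong. We show that the profile posterior, and full Bayes with Jeffreys' prior, overfit even when the model is correct and the true predictor has constant prior mass. At noise level $L^*$ their worst-case limiting error is then exactly $2L^*(1-L^*)$, while full Bayes with a uniform noise prior is always consistent. We determine this worst case for every noise prior that is regular near $L^*$. We also characterize the compact sets of noise levels on which a single prior can fail: they are those of zero Riesz capacity of order $1/2$. In the agnostic case, we construct fixed instances on which the three posteriors become mutually singular, and on which empirical and full Bayes attain any prescribed pair of errors between the optimum and the worst case.

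## 1 Introduction

A learner sees a sample $S$ of $m$ labeled examples, holds a prior $\Pi$ over binary predictors, and models the labels as $y=h(x)\oplus\mathrm{Ber}(\eta)$. A predictor with $k_h$ training mistakes has likelihood $f_{k_h}(\eta)$, where $f_k(\eta)=\eta^k(1-\eta)^{m-k}$. To obtain a posterior over predictors, the learner must dispose of $\eta$. There are three standard ways:

$$
\begin{aligned}
d\hat Q^{\rm EB}&\propto f_{k_h}(\hat\eta)\,d\Pi,\quad \hat\eta\in\arg\max_\eta\textstyle\int f_{k_h}(\eta)\,d\Pi &&\text{(empirical Bayes)},\\
d\hat Q^{\rm mod}&\propto \max_\eta f_{k_h}(\eta)\,d\Pi &&\text{(profile posterior)},\\
d\hat Q^{P}&\propto \textstyle\int f_{k_h}(\eta)\,dP(\eta)\;d\Pi &&\text{(full Bayes with noise prior }P).
\end{aligned}
$$

We write $\hat Q^{\rm Bayes}$ when $P$ is uniform.

Zhu, Ohannessian and Srebro (2026), henceforth ZOS, identify $\hat Q^{\rm EB}$ with the PAC-Bayes rule minimizing $mH(L_S(Q))+\lambda\,\mathrm{KL}(Q\|\Pi)$ at $\lambda=1$. Against a competitor of error $L^*$, they show that its worst-case limiting error is
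$$\ell_1(L^*)=1-2^{-H(L^*)},$$
and they give the same lower bound for the other two rules. This extends work of Grünwald and Langford (2007) and Zhu and Srebro (2025).

The fixed hard instances in these papers are misspecified. For a correct model, Grünwald and Langford appeal to classical Bayesian consistency. Zhu and Srebro (§7) find excess error for a correct model at $\lambda=1$ only when the instance may change with $m$.

ZOS also state that the profile and full Bayesian posteriors are equivalent on each instance, for any fixed $P$ (their Theorems 5.3 and 5.5). Among their open questions, they suggest that empirical Bayes differs from both, at least for extreme $\lambda$.

How far can these lower bounds and equivalences be pushed? We work at the Bayesian value $\lambda=1$ and address two questions.

**(a)** Does overfitting on a fixed instance need misspecification? If not, how large can it be, and at which noise levels can it occur?

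**(b)** How different can the three rules be on a single instance?

We prove the following.

- On a simple well-specified instance, the profile posterior has limiting error $2L^*(1-L^*)$, while $\hat Q^{\rm EB}$ and $\hat Q^{\rm Bayes}$ are consistent (Theorem 3.1). This refutes the stated equivalence.
- We find the exact well-specified worst case of full Bayes. It depends only on the first point at which the noise prior fails to have a bounded density (Theorem 3.2).
- We characterize the exceptional noise levels by capacity. For the profile posterior, their largest possible Hausdorff dimension is $1/2$ (Theorem 3.3).
- In the agnostic case, the limiting errors of $\hat Q^{\rm EB}$ and $\hat Q^{\rm Bayes}$ can be any pair in $[L^*,\ell_1(L^*))^2$ (Theorem 4.1).

Several earlier ideas are relevant. Barron, Schervish and Wasserman (1999) obtained inconsistency in density estimation from bad models whose mixture imitates the truth, and we use the same mechanism. An atom at the true distribution rules such examples out (Doob, 1949; Choi and Ramamoorthi, 2008). Here the true predictor has an atom and only one scalar does not, so Doob's theorem leaves a null set of noise levels undecided. Bariletto and Walker (2025) study Doob's exceptional set qualitatively, while we measure it in this model. The value $2L^*(1-L^*)$ appears for interpolating MDL in Manoj and Srebro (2023), and as an upper bound in Zhu and Srebro (§7). Petrone, Rousseau and Scricciolo (2014) show that empirical Bayes can be inconsistent when the hyperparameter can collapse the prior to a point. In our setting the prior over predictors is never tuned.

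Section 2 gives the setup. Sections 3 and 4 state the well-specified and agnostic results, and Section 5 outlines the arguments. Full proofs are in the appendices.

## 2 Formal Setup

The sample is drawn i.i.d. from a source $\mathcal D$ on $\mathcal X\times\{0,1\}$. The prior $\Pi$ is any probability measure on a space $\mathcal H$ of predictors for which $(h,x)\mapsto h(x)$ is jointly measurable. We write $L(h)$ and $L_S(h)=k_h/m$ for population and training error, and $L(Q)$, $L_S(Q)$ for their averages over $h\sim Q$. Logarithms are base 2, $H$ is the binary entropy, and
$$u\star v=u(1-v)+v(1-u)=u+(1-2u)v .$$

The noise level ranges over $[0,1/2]$. Otherwise the model cannot tell $h$ from $1-h$, and no nontrivial upper bound is possible. All our constructions behave identically under the conventions of ZOS, who allow $\eta\in[0,1]$ and constrain $L_S(Q)\le1/2$ (Remark A.3).

**Definition 2.1 (Instances).** Let $0<L^*<1/2$. As in ZOS, $(\Pi,\mathcal D)\in\mathcal M(L^*)$ if some $Q^*$ has $L(Q^*)=L^*$ and $\mathrm{KL}(Q^*\|\Pi)\le10$. The instance is *well specified*, written $(\Pi,\mathcal D)\in\mathcal W(L^*)$, if $y=h^*(x)\oplus\mathrm{Ber}(L^*)$ with independent noise and $\Pi(\{h^*\})\ge0.1$.

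Thus $\mathcal W(L^*)\subset\mathcal M(L^*)$. The value $0.1$ plays no special role.

**Definition 2.2 (Limiting error).** On a fixed instance, the limiting error of a rule $\hat Q$ is $\lim_{m\to\infty}\mathbb E\,L(\hat Q(S))$. On a well-specified instance, the rule is *consistent* if this limit equals $L^*$.

## 3 Limiting Errors in the Well-Specified Case

We begin with a source in which the label and the features are interchangeable noisy readings of one clean bit.

**Theorem 3.1 (Well-Specified Lower Bound).** Let $x[0]\sim\mathrm{Ber}(1/2)$. Given $x[0]$, let $y,x[1],x[2],\dots$ be independent copies of $x[0]\oplus\mathrm{Ber}(L^*)$. Let $h_i(x)=x[i]$, and for $\gamma>0$ put
$$\Pi(h_0)=0.1,\qquad \Pi(h_i)\propto\frac1{i\log^{1+\gamma}(i+1)}\quad(i\ge1).$$
For every $L^*\in(0,1/2)$:

1. $\hat Q^{\rm EB}$ and $\hat Q^{\rm Bayes}$ are consistent.
2. $\hat Q^{\rm mod}$ has limiting error $2L^*(1-L^*)$ if $\gamma<1/4$, and is consistent if $\gamma>1/4$.

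So Theorems 5.3 and 5.5 of ZOS fail as stated. The Laplace approximation behind them drops a factor that is polynomial in $m$ but depends on $h$. Their lower bounds rest on exponential gaps, which this factor does not affect.

The profile posterior behaves instead like full Bayes with Jeffreys' prior $J$, whose density is proportional to $(\eta(1-\eta))^{-1/2}$. The next theorem shows that the singularity of this density is exactly what causes the failure.

**Theorem 3.2 (Exact Worst Case).** Suppose that near $L^*$, the noise prior $P$ has a density bounded above and below by positive constants. Let
$$\eta_0=\sup\{u\in[0,L^*]:P\text{ has a bounded density on }[0,u)\},$$
$$\kappa=L^*+(1-2L^*)\,\frac{L^*-\eta_0}{1-2\eta_0}.$$
Every instance in $\mathcal W(L^*)$ satisfies $\limsup_m\mathbb E\,L(\hat Q^P)\le\kappa$, and some instance has limiting error $\kappa$. The same holds for $\hat Q^{\rm mod}$ with $\kappa=2L^*(1-L^*)$.

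In particular, such a $P$ is consistent throughout $\mathcal W(L^*)$ if and only if it has a bounded density on $[0,L^*]$.

In Theorem 3.1 the distribution of $x$ varies with $L^*$. Now fix a *design* $(\Pi,\mathcal D_X,h^*)$ with $\Pi(\{h^*\})\ge0.1$, and vary only the label noise. At how many noise levels can one design fail? Recall that a compact set has *zero $\alpha$-capacity* if every probability measure $\mu$ on it has infinite energy $\iint|u-v|^{-\alpha}d\mu(u)\,d\mu(v)$.

**Theorem 3.3 (Exceptional Noise Levels).** Let $0<\alpha<1$, and let $P$ have a density within constant factors of $\eta^{-\alpha}$. For a nonempty compact $E\subset(0,1/2)$, the following are equivalent.

1. Some design makes $\hat Q^P$ inconsistent at every $L^*\in E$.
2. Some design gives $\hat Q^P$ limiting error $2L^*(1-L^*)$ at every $L^*\in E$.
3. $E$ has zero $\alpha$-capacity.

For any design, the noise levels at which $\hat Q^P$ is inconsistent form a set of Hausdorff dimension at most $\alpha$. All of this holds for $\hat Q^{\rm mod}$ with $\alpha=1/2$. The dimension bound $1/2$ also holds for $\hat Q^{\rm EB}$.

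Compact sets of finite $\alpha$-dimensional Hausdorff measure have zero $\alpha$-capacity (Mattila, 1995, Ch. 8). So the profile posterior can fail on a whole copy of the ratio-$1/4$ Cantor set, which has dimension $1/2$. It can never fail on a whole copy of the middle-thirds Cantor set.

## 4 Separating the Three Rules in the Agnostic Case

Without the well-specified assumption, the error of one rule says very little about the others.

**Theorem 4.1 (Agnostic Separation).** Let $L^*\in(0,1/2)$, and choose any
$$L_1,L_2\in[L^*,\ell_1(L^*)),\qquad L_3\in[2L^*(1-L^*),\ell_1(L^*)).$$
There is an instance in $\mathcal M(L^*)$, with countably many predictors and none of error below $L^*$, on which $\hat Q^{\rm EB}$, $\hat Q^{\rm Bayes}$ and $\hat Q^{\rm mod}$ have limiting errors $L_1$, $L_2$ and $L_3$. The three posteriors concentrate on three fixed disjoint sets.

For example, at $L^*=0.1$, empirical Bayes can converge to the optimal error $0.1$ while full Bayes converges to $0.277$, and the reverse is also possible. The range for $(L_1,L_2)$ is the largest possible up to its endpoint, since none of the rules can exceed $\ell_1(L^*)$ (Remark A.4).

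**Open Questions.** We do not know whether $\hat Q^{\rm EB}$ is consistent on every well-specified instance. Theorem 3.3 proves this only outside a set of noise levels of dimension at most $1/2$. We also leave open which triples are attainable with $L_3<2L^*(1-L^*)$, and the analogue of Theorem 4.1 for $\lambda\ne1$.

## 5 Overview of the Upper and Lower Bound Proofs

### 5.1 Upper Bounds

Suppose $h$ disagrees with $h^*$ on a fraction $r$ of inputs. The model $(h,\eta)$ predicts that $h^*$ errs at rate $r\star\eta$, so it can compete only if $r\star\eta$ is within about $m^{-1/2}$ of $L^*$. A bounded noise density charges $m^{-1/2}$ for this coincidence. The true predictor pays the same price for not knowing the noise level, and a testing argument then breaks the tie in its favor.

Jeffreys' prior gives a discount of at most order $|r-L^*|^{-1/2}$. Averaging this discount over $\Pi$ produces a Riesz potential, which is where capacity enters.

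### 5.2 Lower Bounds

A large pool of independent rate-$r$ corruptions of $h^*$, combined with noise $\eta$, has the likelihood of $h^*$ with noise $r\star\eta$. At $r=L^*$, the pool matches the truth for all $\eta\le m^{-1/2}$. This interval has Jeffreys mass $m^{-1/4}$, giving the pool an advantage of $m^{1/4}$.

> **Comparison with earlier constructions.** Predictors that read single coordinates go back to Grünwald and Langford, and are used by Zhu and Srebro and by ZOS. There the bad predictors win by an exponential factor, so all three rules agree. We arrange an exact tie in the exponent, which each rule breaks differently.

For Theorem 4.1 we need ties between families with very different errors. The obstacle is that the log-likelihood of a single predictor fluctuates by $\sqrt m$. We replace that predictor by an infinite sequence with power-law weights, whose total log-likelihood fluctuates only by $O(1)$. This resembles the frozen phase of Derrida's (1981) random energy model.

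## 6 Summary

The overfitting found by ZOS persists under a correct model for the profile posterior, with exact worst case $2L^*(1-L^*)$. It does not persist for full Bayes with a uniform noise prior. In the agnostic case the three rules share one worst-case curve, yet on a single instance empirical and full Bayes can lie at opposite ends of the range it allows.

## Appendix A: Evidence Estimates

Positive constants $c,C$ may change from line to line and never depend on $m$. Limits of random variables are in probability. We write $X_m=\Omega_p(b_m)$ for $b_m/X_m=O_p(1)$.

Put $\bar k=\min(k/m,1/2)$ and $w(k)=\max_{\eta\le1/2}f_k(\eta)=2^{-mH(\bar k)}$. For $B\subset\mathcal H$, let $Z_\eta(B)=\int_Bf_{k_h}(\eta)\,d\Pi$. The *evidence* of $B$ under each rule is
$$Z^{\rm EB}(B)=\max_\eta Z_\eta(B),\qquad Z^{\rm mod}(B)=\int_Bw(k_h)\,d\Pi,\qquad Z^P(B)=\int Z_\eta(B)\,dP .$$
Each is subadditive and at most $Z^{\rm mod}$. Each rule satisfies
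$$\hat Q(B)\le Z(B)/Z(B')\quad\text{for all }B,B'.\tag{1}$$
For empirical Bayes this holds because $Z_{\hat\eta}(\mathcal H)\ge Z^{\rm EB}(B')$.

For $k\le m/2$ we have $f_k(\eta)=w(k)2^{-m\mathrm{KL}(k/m\|\eta)}$, and for $k>m/2$ we have $f_k\le f_{m/2}$. Pinsker's inequality gives
$$f_k(\eta)\le w(k)e^{-2m(\eta-\bar k)^2}.\tag{2}$$
Conversely, for fixed $p\in(0,1/2)$, fixed $A$ and large $m$,
$$f_k(\eta)\ge c\,w(k)\quad\text{if }|k/m-p|,\ |\eta-p|\le A/\sqrt m.\tag{3}$$
On an instance in $\mathcal M(L^*)$, Jensen's inequality gives $Z_\eta(\mathcal H)\ge2^{-10}f_{mL_S(Q^*)}(\eta)$. Hence, for the rules EB, mod, Bayes and $J$,
$$Z(\mathcal H)\ge2^{-mH(L^*)-o_p(m)}.\tag{4}$$

The next lemma is the classical estimate of Krichevsky and Trofimov (1981).

**Lemma A.1.** For all $B$,
$$c\sqrt m\,Z^J(B)\le Z^{\rm mod}(B)\le C\sqrt m\,Z^J(B)+2^{-m}.$$
Hence, on an instance in $\mathcal M(L^*)$, $\hat Q^{\rm mod}(B)\to0$ if and only if $\hat Q^J(B)\to0$.

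*Proof.* By Stirling's formula, uniformly in $k$,
$$\int_0^1\frac{f_k(\eta)\,d\eta}{\sqrt{\eta(1-\eta)}}=\frac{\Gamma(k+\frac12)\Gamma(m-k+\frac12)}{m!}\asymp\frac{2^{-mH(k/m)}}{\sqrt m}.$$
For $k\le m/2$, at least half of the integral comes from $[0,1/2]$. For $k>m/2$, use $w(k)=2^{-m}\asymp w(\lfloor m/2\rfloor)$ and $f_k\le f_{\lfloor m/2\rfloor}$. The last claim follows from (4). ∎

A *pool of rate $r\in(0,1/2)$ around $g$* is a countable set of predictors, each reading its own coordinate of $x\in\{0,1\}^{\mathbb N}$. Each such coordinate equals the bit $g$ flipped with probability $r$, independently of everything else. Given the sample values of $g$ and $y$, the counts $k_h$ in the pool are i.i.d. Multiplying over sample points gives
$$\mathbb E[f_{k_h}(\eta)\mid g,y]=f_{k_g}(r\star\eta).\tag{5}$$

**Lemma A.2.** For such a pool $B$, let $\bar Z_\eta=\Pi(B)f_{k_g}(r\star\eta)$. Conditionally on $g$ and $y$:

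(a) $\mathbb E\sup_\eta|Z_\eta(B)-\bar Z_\eta|\le\big((m+1)\sum_{h\in B}\Pi(h)^2\big)^{1/2}$.

(b) There is a random $\xi$ with $\Pr(\xi>u)\le1/u$ such that $Z_\eta(B)\le\xi\bar Z_\eta$ for all $\eta$.

*Proof.* (a) Let $q_k=\Pr(k_h=k)$. Since $f_k\le1$, the supremum is at most $\sum_k|\Pi\{h\in B:k_h=k\}-\Pi(B)q_k|$. The $k$th term has second moment at most $q_k\sum_{h\in B}\Pi(h)^2$. Apply Cauchy–Schwarz.

(b) This is a weighted form of Daniels' (1945) inequality. Put
$$X_k=\frac{\Pi\{h\in B:k_h\le k\}}{\Pi(B)\Pr(k_h\le k)}.$$
For $k=m,m-1,\dots,0$, this is a nonnegative martingale starting at 1, for the filtration generated by the variables $\max(k_h,k)$. Doob's inequality gives the tail bound for $\xi=\max_kX_k$. For $\eta\le1/2$, the function $k\mapsto f_k(\eta)$ is nonincreasing, so it is a nonnegative combination of the indicators $1\{k\le j\}$. This gives $Z_\eta(B)\le\xi\bar Z_\eta$. ∎

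**Remark A.3 (Conventions).** We have $mH(\min(q,\frac12))=\min_{\eta\le1/2}-\log f_{mq}(\eta)$. Substitute this into the PAC-Bayes objective and minimize over $Q$ first. The minimizers are the posteriors $\hat Q^{\rm EB}$, and they satisfy $L_S(Q)<1/2$ whenever $Z^{\rm EB}(\mathcal H)>2^{-m}$. By (4), this has probability tending to one.

In our constructions every predictor has error at most $1/2$, so
$$\mathbb E\big[2^{-mH(k_h/m)}1\{k_h>m/2\}\big]\le\sum_{k>m/2}f_k(L(h))\le m2^{-m}.$$
Allowing $\eta>1/2$ therefore adds only $O_p(m2^{-m})$ to any evidence, which is negligible by (4). The profile posterior then concentrates on $L_S(h)\le L^*+o(1)$, so the constraint $L_S(Q)\le1/2$ is inactive.

**Remark A.4 (The agnostic ceiling).** ZOS prove that $\hat Q^{\rm EB}$ cannot exceed $\ell_1(L^*)$. For the other two rules, with $\eta\le1/2$, a routine first moment suffices. If $L(h)\ge q$ with $q\in(\ell_1(L^*),1/2)$, then
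$$\mathbb Ef_{k_h}(\eta)=(1-L(h)\star\eta)^m\le(1-q)^m.$$
Since $1-q<2^{-H(L^*)}$, the claim follows from (1), (4) and Lemma A.1.

## Appendix B: Well-Specified Upper Bounds

Write $\theta=L^*$, $K=k_{h^*}$ and $d(h)=\mathcal D_X(h\ne h^*)$, so that $L(h)=\theta\star d(h)$. Let $P$ be as in Theorem 3.2, and define
$$R(B)=\frac{\sqrt m\,Z^P(B)}{f_K(\theta)},\qquad M(r)=\sup_{\delta>0}\frac{P\{\eta:|r\star\eta-\theta|\le\delta\}}{\delta}.$$
The event $G_A=\{|K/m-\theta|\le A/\sqrt m\}$ has probability at least $1-2e^{-2A^2}$. By (3), $R(\{h^*\})=\Omega_p(1)$. So $R(B)\to0$ implies $\hat Q^P(B)\to0$.

**Lemma B.1.** For every $B$,
$$\mathbb E[1_{G_A}R(B)]\le C_A\int_BM(d(h))\,d\Pi.$$
If this integral is finite, then $R(B\cap\{d\ge\varepsilon\})\to0$ for every $\varepsilon>0$.

*Proof.* The ratio $f_{k_h}(\eta)/f_K(\theta)$ is the likelihood ratio of the source $y=h(x)\oplus\mathrm{Ber}(\eta)$ to the true source. Under the former, $K\sim\mathrm{Bin}(m,d(h)\star\eta)$. Hoeffding's inequality gives
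$$\mathbb E\Big[1_{G_A}\frac{f_{k_h}(\eta)}{f_K(\theta)}\Big]\le\psi\big(\sqrt m\,|d(h)\star\eta-\theta|\big),\qquad\psi(u)=e^{-2(u-A)_+^2}.$$
The $P$-integral of the right side equals
$$\int_0^\infty-\psi'(u)\,P\{|d(h)\star\eta-\theta|\le u/\sqrt m\}\,du\le\frac{M(d(h))}{\sqrt m}\int_0^\infty\psi .$$
This proves the first claim.

For the second we use tests, as in Schwartz (1965). Let $\delta=\varepsilon(1/2-\theta)/4$. Suppose a nonempty set $B'\subset\{d\ge\varepsilon\}$ lies within disagreement distance $\delta$ of one predictor $g$. Then $D=\{g\ne h^*\}$ has mass $\rho\ge\varepsilon/2$.

The event $\{x\in D,\ y\ne h^*(x)\}$ has true probability $\theta\rho$. Under any $(h,\eta)$ with $h\in B'$, its probability is at least $(\rho-\delta)/2\ge\theta\rho+\delta$. Let $\mathcal T$ be the event that its sample frequency is at most $\theta\rho+\delta/2$. Then $\Pr(\mathcal T)\to1$, and the same change of measure gives $\mathbb E[1_{\mathcal T}R(B')]\le\sqrt m\,e^{-m\delta^2/2}$. Thus $R(B')\to0$.

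By joint measurability, $h(x)$ can be approximated in $L^1(\Pi\otimes\mathcal D_X)$ by indicators of finite unions of rectangles. Such an indicator has finitely many distinct sections. By Markov's inequality, finitely many balls of radius $\delta$ therefore cover $\mathcal H$, apart from a set $N$ of arbitrarily small prior mass. The tests handle the balls. The first claim handles $B\cap N$, because $\int_{B\cap N}M(d(h))\,d\Pi$ can be made arbitrarily small. ∎

Let $\bar r=(\theta+1/2)/2$. Since $r\star\eta$ lies between $r$ and $1/2$, we have $M(r)\le1/(\bar r-\theta)$ for $r\ge\bar r$. For $r\le\bar r$, the set $I_{r,\delta}=\{\eta:|r\star\eta-\theta|\le\delta\}$ is an interval of length at most $C\delta$.

**Proof of Theorem 3.2, upper bound.** Let $r_0=(\theta-\eta_0)/(1-2\eta_0)$, so that $r_0\star\eta_0=\theta$ and $\kappa=\theta\star r_0$. Fix a small $\varepsilon>0$.

Since $(r_0+\varepsilon)\star\eta_0>\theta$, there is $\delta_0>0$ such that every $\eta\in I_{r,\delta_0}$ with $r\in[r_0+\varepsilon,\bar r]$ satisfies $\eta\le\eta_0-\delta_0$. On that possibly empty range, $P$ has a bounded density. Values $\delta>\delta_0$ contribute at most $1/\delta_0$ to $M(r)$. So $M$ is bounded on $[r_0+\varepsilon,1]$, and Lemma B.1 gives $\hat Q^P\{d\ge r_0+\varepsilon\}\to0$.

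For $\hat Q^{\rm mod}$, take $P=J$, which has $\eta_0=0$, and apply Lemma A.1. ∎

**Proof of Theorem 3.3, (1)⇒(3) and the dimension bounds.** We first show that
$$M(r)\le C|r-\theta|^{-\alpha}.\tag{6}$$
Only $r\le\bar r$ needs checking. If $\delta\ge|r-\theta|/2$, use $P(I_{r,\delta})\le C\delta^{1-\alpha}$. Otherwise every $\eta\in I_{r,\delta}$ has $\eta\ge|r\star\eta-r|\ge|r-\theta|/2$, so $P(I_{r,\delta})\le C\delta|r-\theta|^{-\alpha}$.

By Lemma B.1, $\hat Q^P$ is consistent at every $\theta$ where
$$U(\theta)=\int|d(h)-\theta|^{-\alpha}\,d\Pi(h)$$
is finite. The function $U$ depends only on the design. When $\alpha=1/2$, finiteness of $U(\theta)$ also gives consistency of $\hat Q^{\rm mod}$ and $\hat Q^{\rm EB}$. Indeed, by (1) and Lemma A.1, both give a set $B$ mass at most $CR(B)+10\cdot2^{-m}/f_K(\theta)$, with $R$ computed for $P=J$.

It remains to show that no probability measure $\mu$ of finite energy is carried by the Borel set $\{U=\infty\}$. For large $W$, the closed set
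$$F=\Big\{v\in[0,1/2]:\int|u-v|^{-\alpha}d\mu(u)\le W\Big\}$$
has positive $\mu$-measure. Given $r$, let $v$ be a nearest point of $F$. Then $|u-v|\le2|u-r|$ for $u\in F$, so $\int_F|u-r|^{-\alpha}d\mu(u)\le2^\alpha W$. By Fubini, $\int_FU\,d\mu\le2^\alpha W$. Thus $U$ is finite on a set of positive $\mu$-measure.

This proves (1)⇒(3). The dimension bounds follow from Frostman's lemma: a Borel set of dimension greater than $\alpha$ carries a probability measure of finite $\alpha$-energy (Mattila, 1995, Ch. 8). ∎

## Appendix C: Well-Specified Lower Bounds

### C.1 Proof of Theorem 3.1

The predictors $h_i$, $i\ge1$, form a pool of rate $\theta$ around $h^*=h_0$. Each has error $2\theta(1-\theta)$. The set $B_N=\{h_i:i\ge N\}$ has prior mass $\asymp(\log N)^{-\gamma}$.

*Consistency.* For $\hat Q^{\rm Bayes}$ this is the upper bound of Theorem 3.2.

For the other rules, Hoeffding's inequality and a union bound give a small $b>0$ such that, with probability tending to one, $L_S(h_i)\ge\theta+b$ for all $1\le i<2^{bm}$. These predictors have exponentially less evidence than $h_0$. The remaining set $B=B_{2^{bm}}$ has mass $O(m^{-\gamma})$.

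Lemma A.2(b) gives $Z^{\rm EB}(B)=O_p(m^{-\gamma}w(K))$, while $Z^{\rm EB}(\{h_0\})=0.1\,w(K)$. So $\hat Q^{\rm EB}$ is consistent.

Every interval of length $m^{-1/2}$ has $J$-mass $O(m^{-1/4})$. By (2), (5) and Markov's inequality, $Z^J(B)=O_p(m^{-\gamma-1/4}w(K))$. Lemma A.1 then gives $\hat Q^{\rm mod}(B)\to0$ when $\gamma>1/4$.

*Inconsistency.* Now take $B=B_{16^m}$, so that $\sum_{h\in B}\Pi(h)^2\le C16^{-m}$. By Lemma A.2(a),
$$Z^J(B)=\Pi(B)\int f_K(\theta\star\eta)\,dJ+O_p(\sqrt m\,4^{-m}).$$
Restrict the integral to $\eta\le m^{-1/2}$ and apply (3). Since $w(K)\ge2^{-m}$, we get $Z^J(B)=\Omega_p(m^{-\gamma-1/4}w(K))$. By Lemma A.1 and (1),
$$\hat Q^{\rm mod}(h_0)=O_p(m^{\gamma-1/4}),$$
which vanishes when $\gamma<1/4$. ∎

### C.2 A General Construction

**Lemma C.1.** Let $E\subset(0,1/2)$. Suppose that for each $j\ge1$ there are a finitely supported probability measure $\nu_j$ on $(0,1/2)$ and a number $\delta_j>0$ such that
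$$(\nu_j\otimes P)\{(r,\eta):|r\star\eta-\theta|\le\delta\}\ge4^j\delta\qquad(\theta\in E,\ \delta\le\delta_j).\tag{7}$$
Then one design satisfies $R(\mathcal H)\to\infty$ for every $\theta\in E$. Its predictors other than $h^*$ form finite stages, and those in stage $j$ have $d(h)\in\operatorname{supp}\nu_j$.

*Proof.* Choose strictly increasing integers $m_j\ge\delta_j^{-2}$. Let $h^*(x)=x[0]$ be a fair bit, with prior mass $0.1$. For each atom $r$ of $\nu_j$, stage $j$ contains a pool of rate $r$ around $h^*$. Its $16^{m_{j+1}}$ members share the mass $0.9\cdot2^{-j}\nu_j(r)$ equally.

Let $m_j\le m<m_{j+1}$. On $G_A$, equations (3), (5) and (7) show that the evidence of stage $j$ has conditional mean at least $c\,2^jw(K)/\sqrt m$. By Lemma A.2(a), its expected deviation from that mean is at most $\sqrt{m+1}\,4^{-m}$. Hence $R(\mathcal H)=\Omega_p(2^j)$, and $j\to\infty$ with $m$. ∎

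**Proof of Theorem 3.2, lower bound.** The profile case is Theorem 3.1. If $\eta_0=\theta$, take $\Pi=\delta_{h^*}$.

Otherwise $P$ has a bounded density on no neighborhood of $\eta_0$. The symmetric derivative of a measure equals its density Lebesgue-almost everywhere, and is infinite almost everywhere for its singular part. So there are points $\eta_j\in[0,\theta)$ with $\eta_j\to\eta_0$ and
$$P[\eta_j-\delta,\eta_j+\delta]\ge4^j\delta\quad\text{for all small }\delta.$$
Define $r_j$ by $r_j\star\eta_j=\theta$. Then (7) holds with $E=\{\theta\}$ and $\nu_j$ the point mass at $r_j$.

Take the design from Lemma C.1. Since $M(0)<\infty$, Lemma B.1 gives $R(\{h^*\})=O_p(1)$, so $\hat Q^P(h^*)\to0$. Every other fixed predictor loses to $h^*$ by the law of large numbers. The posterior therefore leaves every finite set. As $r_j\to r_0$, its error tends to $\theta\star r_0=\kappa$. ∎

**Proof of Theorem 3.3, (3)⇒(2).** The implication (2)⇒(1) is immediate, so only this one remains.

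Choose nonnegative continuous functions $\chi_n$ that vanish for $u\le1/n$ and increase to $u^{-\alpha}1\{u>0\}$. Every probability measure $\mu$ on $E$ satisfies
$$\sup_{n,\ r\in(0,1/2)}\int\chi_n(\theta-r)\,d\mu(\theta)=\infty.\tag{8}$$
If $\mu$ has an atom, take $r$ just below it. Otherwise $\iint_{\theta>r}(\theta-r)^{-\alpha}d\mu\,d\mu$ is half the energy of $\mu$, and so is infinite.

Fix $W>0$. The convex hull of the functions $\theta\mapsto\chi_n(\theta-r)$ must meet the open convex set $\{\varphi\in C(E):\min\varphi>W\}$. If it did not, the Hahn–Banach theorem would give a separating measure. That measure is nonnegative, because the open set is stable under adding nonnegative functions. Once normalized, it bounds every integral in (8) by $W$, a contradiction.

So there are a finitely supported probability measure $\nu$ and an integer $n$ with
$$\sum_{r:\ \theta-r>1/n}\nu(r)(\theta-r)^{-\alpha}>W\qquad\text{for all }\theta\in E.$$
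For a term of this sum, let $\eta_r=(\theta-r)/(1-2r)$. Then $1/n<\eta_r\le C(\theta-r)$, where $C$ depends only on $E$. For $\delta\le1/n$, the interval $[\eta_r-\delta,\eta_r]$ lies in $I_{r,\delta}$ and has $P$-mass at least $c\,\delta(\theta-r)^{-\alpha}$. Taking $W=4^j/c$ gives (7).

For the design from Lemma C.1 and any $\theta\in E$, we have $R(\mathcal H)\to\infty$. By (6) and Lemma B.1, $R\{|d-\theta|\ge\varepsilon\}=O_p(1)$ for every $\varepsilon>0$. Thus the posterior concentrates where $d(h)$ is close to $\theta$, and its error tends to $\theta\star\theta=2\theta(1-\theta)$. Lemma A.1 transfers this to $\hat Q^{\rm mod}$. ∎

## Appendix D: Proof of Theorem 4.1

### D.1 The Instance

For $s>1$ and $\sigma\in(0,1/2)$ we use the function of Zhu and Srebro,
$$T_s(\sigma)=\min_{p\le1/2}\ s\,\mathrm{KL}(p\|\sigma)+H(p).$$
Its minimizer satisfies $\frac p{1-p}=\big(\frac\sigma{1-\sigma}\big)^{s/(s-1)}$. Substituting shows that $T_s(\sigma)$ is the Rényi entropy of $\mathrm{Ber}(\sigma)$ of order $s/(s-1)$. It therefore has positive derivative in $\sigma$, and increases strictly and continuously in $s$ from $-\log(1-\sigma)$ to $H(\sigma)$.

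Fix $t<H(L^*)$ with $\max_iL_i<1-2^{-t}$. Each $\sigma\in(H^{-1}(t),\,1-2^{-t})$ determines a unique $s$ with $T_s(\sigma)=t$, and hence a minimizer $p\in(0,\sigma)$. Both are continuous in $\sigma$.

At the left endpoint, $s\to\infty$ and $p-\sigma\to0$. At the right endpoint, $s\to1$ and $p\to0$. So $\sigma\star p$ runs from below $2L^*(1-L^*)$ to above $L_3$, and takes the value $L_3$.

We define three families. Each has its own triple $(\sigma,s,p)$ on this curve, rates $r_l$ for $l\ge1$, and an exponent $\beta$.

| Family | $\sigma$ | $r_l$ | $\beta$ |
|---|---|---|---|
| $\mathcal F_1$ | slightly below $L_1$ | constant $r\in(0,p/2]$ with $\sigma\star r=L_1$ | $5/2$ |
| $\mathcal F_2$ | $L_2$ | $p/(2l)$ | $2$ |
| $\mathcal F_3$ | solves $\sigma\star p=L_3$ | $p$ | $3$ |

Let $y\sim\mathrm{Ber}(1/2)$. A predictor $h_0=y\oplus\mathrm{Ber}(L^*)$ has prior mass $0.1$, and each family has mass $0.3$.

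A family has hidden *centers* $g_j=y\oplus\mathrm{Ber}(\sigma)$ for $j\ge1$, which are not themselves predictors. Around each center and for each *level* $l\ge1$, it has a pool of rate $r_l$ with $2^{2^l}$ members. These members share equally a mass proportional to $j^{-s}l^{-\beta}$.

All flips are independent, and $x$ lists the bits of all predictors. Every predictor has error in $[L^*,1/2)$, and $h_0$ places the instance in $\mathcal M(L^*)$.

### D.2 The Centers

**Lemma D.1.** Let $s>1$, let $Y_j\ge0$ be i.i.d., and suppose $\|Y\|=(\mathbb EY^{1/s})^s\in(0,\infty)$. For $u>0$,
$$\Pr\Big(\sum_jj^{-s}Y_j>u\|Y\|\Big)\le\frac s{s-1}u^{-1/s},\qquad\Pr\Big(\sup_jj^{-s}Y_j<u\|Y\|\Big)\le e^{1-u^{-1/s}}.$$

*Proof.* Scale so that $\|Y\|=1$. The first probability is at most
$$\sum_j\mathbb E\min(1,j^{-s}Y/u)\le\mathbb E\int_0^\infty\min(1,v^{-s}Y/u)\,dv=\frac s{s-1}u^{-1/s}.$$
For the second, the events $\{j^{-s}Y_j\ge u\}$ are independent. Their probabilities sum to $\mathbb E\lfloor(Y/u)^{1/s}\rfloor\ge u^{-1/s}-1$. ∎

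Fix a family. The counts $K_j=k_{g_j}$ are i.i.d. $\mathrm{Bin}(m,\sigma)$. Let $\phi(u)=s\,\mathrm{KL}(u\|\sigma)+H(\min(u,1/2))$. Then
$$\Pr(K_j=k)\,w(k)^{1/s}\le2^{-m\phi(k/m)/s}.\tag{9}$$
For $k/m$ near $p$, Stirling's formula shows that the left side is of order $m^{-1/2}$ times the right side.

The function $\phi$ is smooth near $p$, strongly convex on $[0,1/2]$ and increasing on $[1/2,1]$. Its minimum is $\phi(p)=t$. Summing over $k$ gives
$$\|w(K_1)\|\asymp\big\|w(K_1)1\{|K_1/m-p|\le m^{-1/2}\}\big\|\asymp2^{-mt}.$$

Put $\varepsilon=\min(p,1/2-p)/8$, and call a center *typical* if $|K_j/m-p|\le\varepsilon$. Lemma D.1 and (9) yield
$$\sum_jj^{-s}w(K_j)=O_p(2^{-mt}),\qquad\sum_{j\text{ atypical}}j^{-s}w(K_j)=O_p(2^{-mt}e^{-cm}),\tag{10}$$
$$\sup\big\{j^{-s}w(K_j):|K_j/m-p|\le m^{-1/2}\big\}=\Omega_p(2^{-mt}).\tag{11}$$

### D.3 The Levels

Let $n=\log m$. We divide the levels into three ranges.

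*Low levels: $l\le n-2\log n$.* Each center has at most $n2^{m/n^2}$ such members. A member has error $\sigma\star r_l$ with $r_l\ge c/n$, so $T_s(\sigma\star r_l)\ge t+c/n$. Applying (9) with this error gives
$$\mathbb E\,w(k_h)^{1/s}\le(m+1)2^{-m(t+c/n)/s}.$$
Subadditivity of $v\mapsto v^{1/s}$ and Lemma D.1 then give
$$Z^{\rm mod}(\text{low})=O_p(2^{-mt}/m).\tag{12}$$

*Middle levels: $n-2\log n<l<n+4$.* There are $O(\log n)$ of these. By Lemma A.2(b),
$$Z^{\rm EB}(\text{middle})\le C\sum_jj^{-s}w(K_j)\sum_{l\text{ middle}}l^{-\beta}\xi_{jl},$$
where $\mathbb E[\xi_{jl}^{1/s}\mid K_j]\le s/(s-1)$. The terms multiplying $j^{-s}$ are i.i.d., so subadditivity and Lemma D.1 give
$$Z^{\rm EB}(\text{middle})=O_p(2^{-mt}n^{-\beta}\log^sn).\tag{13}$$

*High levels: $l\ge n+4$.* Each pool has at least $2^{16m}$ members. Summing Lemma A.2(a) over the pools gives, uniformly in $\eta$,
$$Z_\eta(\text{high})=C_0\sum_jj^{-s}\sum_{l\text{ high}}l^{-\beta}f_{K_j}(r_l\star\eta)+O_p(4^{-m}),\tag{14}$$
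where $C_0$ is the family's normalizing constant. Note that $\sum_{l\text{ high}}l^{-\beta}\asymp n^{1-\beta}$.

### D.4 Comparing the Evidence

We prove the following bounds.

| | $2^{mt}Z^{\rm EB}$ | $2^{mt}\sqrt m\,Z^{\rm Bayes}$ | $2^{mt}\sqrt m\,Z^J$ |
|---|---|---|---|
| $\mathcal F_1$ | $\Omega_p(n^{-3/2})$ | $O_p(n^{-3/2})$ | $O_p(1)$ |
| $\mathcal F_2$ | $O_p(n^{-7/4})$ | $\Omega_p(n^{-1})$ | $O_p(1)$ |
| $\mathcal F_3$ | $O_p(n^{-2})$ | $O_p(n^{-2})$ | $\Omega_p(m^{1/4}n^{-2})$ |

By (12), the low levels are negligible in every entry. So is the error term in (14), since $t<1$.

*Diagonal entries.* In (14), keep only the center supplied by (11). By (3), $f_{K_j}(r_l\star\eta)\ge c\,w(K_j)$ whenever $|r_l\star\eta-p|\le m^{-1/2}$.

- In $\mathcal F_1$, a single $\eta$ satisfies this condition for all levels.
- In $\mathcal F_2$, each level satisfies it on an interval of length at least $m^{-1/2}$.
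- In $\mathcal F_3$, all levels satisfy it on $[0,m^{-1/2}]$, which has $J$-mass of order $m^{-1/4}$.

Multiplying by $n^{1-\beta}$ gives the three lower bounds.

*Second column.* By (2), $\int_0^{1/2}f_{K_j}(r_l\star\eta)\,d\eta\le Cw(K_j)/\sqrt m$. Condition on the centers and labels. By (5), the middle and high levels have mean evidence at most
$$Cn^{1-\beta}m^{-1/2}\sum_jj^{-s}w(K_j).$$
Apply Markov's inequality and (10).

*Third column.* In $\mathcal F_1$ and $\mathcal F_2$ we have $r_l\le p/2$. For a typical center and $\eta\le p/4$, it follows that $r_l\star\eta\le3p/4\le K_j/m-p/8$. By (2), such $\eta$ contribute at most $e^{-cm}w(K_j)$. On $[p/4,1/2]$ the density of $J$ is bounded, so the argument for the second column applies. Atypical centers are negligible by (10).

*First column.* The middle levels are covered by (13). For $\mathcal F_3$, equations (14) and (10) bound the high levels by $O_p(2^{-mt}n^{-2})$. For $\mathcal F_2$, it suffices by (10) to show that every typical center satisfies
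$$\sup_\eta\sum_{l\text{ high}}l^{-2}f_{K_j}(r_l\star\eta)\le Cn^{-2}w(K_j).$$

If $\eta>p+2\varepsilon$, then $r_l\star\eta\ge K_j/m+\varepsilon$ for all $l$, and (2) gives the bound.

Otherwise, the points $r_l\star\eta=\eta+(1-2\eta)p/(2l)$ with $l\le n^2$ are separated by at least $cn^{-4}$. By (2), all but at most one of these levels have $f_{K_j}(r_l\star\eta)\le e^{-cm/n^8}w(K_j)$. The remaining high level has weight $l^{-2}\le n^{-2}$, and the levels $l>n^2$ have total weight $O(n^{-2})$. This completes the table.

*Conclusion.* The evidence of $h_0$ is at most $2^{-mH(L^*)+o_p(m)}$, which is negligible because $t<H(L^*)$. In each column the diagonal entry dominates. By (1) and Lemma A.1,
$$\hat Q^{\rm EB}(\mathcal F_1)\to1,\qquad\hat Q^{\rm Bayes}(\mathcal F_2)\to1,\qquad\hat Q^{\rm mod}(\mathcal F_3)\to1 .$$
All members of $\mathcal F_1$ have error $L_1$, and all members of $\mathcal F_3$ have error $L_3$. By (12), $\hat Q^{\rm Bayes}$ concentrates on the middle and high levels of $\mathcal F_2$, whose errors $L_2\star r_l$ tend uniformly to $L_2$. Bounded convergence gives the three limiting errors. ∎
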